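# A Short Proof of the Maximum Principle for State-Constrained Control Problems Governed by Quasilinear Elliptic Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof, under the original hypotheses, of the Pontryagin principle of Casas and Yong for monotone quasilinear elliptic equations with distributed control and a pointwise state constraint. We obtain the weak principle and, for problems that are strongly stable on the right, the strong one. The state equation is penalized by means of Stampacchia's $L^\infty$ estimate, and one application of the Hahn–Banach theorem gives all the multipliers, including the adjoint state. The control-to-state map is not differentiated, and neither Ekeland's principle nor linear $W^{1,p}$ regularity theory is used.

**Keywords.** Pontryagin's principle, state constraints, quasilinear elliptic equations, exact penalization.

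**AMS subject classifications.** 49K20, 35J62

## §1. Introduction.

The purpose of this paper is to simplify the proof of the maximum principle of Casas and Yong [3, Theorems 4.1 and 5.3]. The system is a monotone quasilinear elliptic equation with a Dirichlet condition. The control acts in the lower order term, its values lie in a set that need not be convex, and the state is constrained at every point.

Semilinear problems of this kind were treated in [1,16], and quasilinear ones in [3]; see also [2,14] for later work. The proof in [3] expands the state with respect to diffuse perturbations of the control. This requires the $W^{1,p}$ theory of linear equations with continuous coefficients and estimates for the Newtonian potential. The constraint is then handled by renorming $C_0(\Omega)$, applying Ekeland's principle and passing to the limit in approximate multipliers. The strong principle needs a second penalization. Ekeland's principle can be replaced by convex separation, as in the scheme of Ioffe and Tihomirov [8], but that scheme still requires a solvability theory for the linearized equation.

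Here we do not ask the variation of the state to solve any equation. We move the optimal state along an arbitrary test function, vary the control independently, and pay for the residual left in the state equation. By Stampacchia's estimate, the price is at most a constant times the $W^{-1,p}$ norm of the residual, for $p>n$. Optimality then says that a sublinear function is nonnegative on a convex set. The Hahn–Banach multiplier of the residual is the adjoint state, and it lies in $W_0^{1,p'}$ because this space is the dual of $W^{-1,p}$. The weak and strong principles differ only in the choice of the sublinear function.

Apart from textbook analysis, we quote one theorem: Lieberman's $C^{1,\beta}$ estimate [10], on which the formulation of the problem in [3] already rests. No lemma of [3] is used.

The ingredients have earlier sources. Replacing an equality constraint by an exact penalty through an error bound is Ioffe's reduction [6]. The closest argument known to us is his proof of the maximum principle for ordinary differential equations [7]; see also [4]. Quadratic penalization of a partial differential equation is used in [11] and recently in [15]. Lemma 3.2 is Stampacchia's estimate [13], Lemma 3.4 is the classical chattering construction [5,9], and the form of the Hahn–Banach theorem in §4 is due to Mazur and Orlicz [12]. We prove all three. Our contribution is to combine them so that the sensitivity analysis of the state equation becomes unnecessary.

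The problem is stated in §2. In §3 we estimate the cost and the constraint along a variation. The weak principle is proved in §4 and the strong principle in §5.

## §2. Formulation of the Problem.

Let $\Omega\subset\mathbb R^n$ be a bounded domain with $C^{1,\gamma}$ boundary, $\gamma>0$. Let $U$ be a bounded measurable subset of a Euclidean space, and let $\mathcal U$ be the set of measurable maps $\Omega\to U$, called controls. The state equation is

$$
-\nabla\cdot a(x,\nabla y)=f(x,y,u)\quad\text{in }\Omega,\qquad y|_{\partial\Omega}=0. \tag{2.1}
$$

The following hypotheses are those of [3].

**(A1)** The map $a:\bar\Omega\times\mathbb R^n\to\mathbb R^n$ and its Jacobian $a_\zeta=(\partial a_i/\partial\zeta_j)$ are continuous. For some $\alpha>1$, $\sigma\in(0,1]$, $\kappa>0$ and $\Lambda\ge\lambda>0$,

$$
\lambda(\kappa+|\zeta|)^{\alpha-2}|\xi|^2\le\langle a_\zeta(x,\zeta)\xi,\xi\rangle\le\Lambda(\kappa+|\zeta|)^{\alpha-2}|\xi|^2, \tag{2.2}
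$$

$$
|a(x,\zeta)-a(\hat x,\zeta)|\le\Lambda(1+|\zeta|)^{\alpha-1}|x-\hat x|^\sigma . \tag{2.3}
$$

**(A2)** The function $f:\Omega\times\mathbb R\times U\to\mathbb R$ is measurable in $x$ and $C^1$ in $y$. Both $f$ and $f_y$ are continuous in $(y,u)$, and $f_y\le0$. For each $R>0$ there is a constant $M_R$ with $|f|+|f_y|\le M_R$ whenever $|y|\le R$.

**(A3)** The function $f^0:\Omega\times\mathbb R\times U\to\mathbb R$ is measurable in $x$ and $C^1$ in $y$. Both $f^0$ and $f^0_y$ are continuous in $(y,u)$. For each $R>0$ there is $\varphi_R\in L^1(\Omega)$ with $|f^0|+|f^0_y|\le\varphi_R(x)$ whenever $|y|\le R$.

**(A4)** The functions $g$ and $g_y$ are continuous on $\bar\Omega\times\mathbb R$, and $g(x,0)=0$.

We write $f(y,u)$ for the function $x\mapsto f(x,y(x),u(x))$, and similarly $f^0(y,u)$, $a(\nabla y)$ and $g(y)$. The space $C_0(\Omega)$ consists of the continuous functions on $\bar\Omega$ that vanish on $\partial\Omega$, and $\mathcal M(\Omega)$ is its dual. For any $y\in C(\bar\Omega)$ and $u\in\mathcal U$, put

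$$
J(y,u)=\int_\Omega f^0(y,u)\,dx .
$$

A pair $(y,u)$ is *feasible* if $u\in\mathcal U$, $y\in C^{1,\beta}(\bar\Omega)\cap C_0(\Omega)$ for some $\beta\in(0,1)$, and (2.1) holds weakly. Given $\delta>0$, a feasible pair is *admissible* if $g(y)\le\delta$ on $\bar\Omega$.

**Problem $(P_\delta)$.** Minimize $J(y,u)$ over all admissible pairs.

A minimizer is called an *optimal pair*. By monotonicity a control has at most one state, so this is the problem of [3].

We use the standard fact that a Lipschitz, strongly monotone map from a Hilbert space into its dual is bijective [17, Theorem 25.B]. We also use the following uniformly elliptic case of [10, Theorem 1].

**Proposition 2.1 (Lieberman).** *Let $\tilde a:\bar\Omega\times\mathbb R^n\to\mathbb R^n$ and $\tilde a_\zeta$ be continuous. Suppose that, for some $\nu,L>0$,*

$$
\langle\tilde a_\zeta\xi,\xi\rangle\ge\nu|\xi|^2,\qquad|\tilde a_\zeta|\le L,\qquad|\tilde a(x,\zeta)-\tilde a(\hat x,\zeta)|\le L|x-\hat x|^\sigma. \tag{2.4}
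$$

*Then for each $M>0$ there is $\beta\in(0,1)$ such that the functions $y\in H_0^1(\Omega)$ with $\|y\|_\infty\le M$ and $\|\nabla\cdot\tilde a(\nabla y)\|_\infty\le M$ form a bounded subset of $C^{1,\beta}(\bar\Omega)$.*

Throughout, $p$ denotes an exponent with $\max\{n,2\}<p<\infty$, and $p'=p/(p-1)$. We give $W_0^{1,p'}(\Omega)$ the norm $\|\nabla\cdot\|_{p'}$ and denote its dual by $W^{-1,p}(\Omega)$, with norm $\|\cdot\|_{-1,p}$. The vector space

$$
X=\bigcap_p W^{-1,p}(\Omega)\subset H^{-1}(\Omega)
$$

contains all bounded functions and all divergences of bounded vector fields.

## §3. Variations of an Admissible Pair.

Fix an admissible pair $(\bar y,\bar u)$. A bar over a derivative of $a$, $f$, $f^0$ or $g$ indicates evaluation along this pair. For $v\in\mathcal U$, set

$$
h_v=f(\bar y,v)-f(\bar y,\bar u),\qquad h^0_v=f^0(\bar y,v)-f^0(\bar y,\bar u).
$$

A *variation* is a triple $(z,h,h^0)$ in which $z\in C_c^\infty(\Omega)$ and $(h,h^0)$ is a finite convex combination of pairs $(h_v,h_v^0)$. No relation between $z$ and $h$ is imposed. For each variation we put

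$$
Az=-\nabla\cdot(\bar a_\zeta\nabla z)-\bar f_yz,\qquad z^0=\int_\Omega(\bar f^0_yz+h^0)\,dx,\qquad\eta_z=g(\bar y)-\delta+\bar g_yz. \tag{3.1}
$$

Note that $Az-h\in X$. The section is devoted to the following estimate.

**Theorem 3.1.** *Assume (A1)–(A4), and let $(\bar y,\bar u)$ be admissible. There is a seminorm $N$ on $X$, with $N\le C_p\|\cdot\|_{-1,p}$ for every $p$, that has the following property. For each variation there are feasible pairs $(y_\rho,u_\rho)$, defined for small $\rho>0$, such that*

$$
J(y_\rho,u_\rho)-J(\bar y,\bar u)\le\rho\,[z^0+N(Az-h)]+o(\rho), \tag{3.2}
$$

$$
\max_{\bar\Omega}g(y_\rho)-\delta\le\rho\,[\max_{\bar\Omega}\eta_z+N(Az-h)]+o(\rho). \tag{3.3}
$$

The proof takes three lemmas. For $\nu>0$, let $\mathcal B_\nu$ be the family of operators

$$
Bw=-\nabla\cdot(b\nabla w)+b_0w
$$

with bounded measurable coefficients satisfying $\langle b\xi,\xi\rangle\ge\nu|\xi|^2$ and $b_0\ge0$. Each of them is a linear bijection from $H_0^1(\Omega)$ onto $H^{-1}(\Omega)$. Define

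$$
N_\nu(T)=\sup_{B\in\mathcal B_\nu}\|B^{-1}T\|_\infty,\qquad T\in X .
$$

**Lemma 3.2.** *$N_\nu$ is a seminorm on $X$. For every $p$, it is bounded by a constant multiple of $\|\cdot\|_{-1,p}$.*

*Proof.* A finite supremum of seminorms is a seminorm, so only the bound needs proof. Let $Bw=T\ne0$, and put $D=\|T\|_{-1,p}/\nu$ and $\varepsilon=1/n-1/p>0$. For $k\ge0$, let

$$
w_k=\operatorname{sign}(w)(|w|-k)^+,\qquad m(k)=|\{|w|>k\}|.
$$

Testing with $w_k$ and using Hölder's inequality, we get

$$
\|\nabla w_k\|_2^2\le D\|\nabla w_k\|_{p'}\le D\,m(k)^{1/2-1/p}\|\nabla w_k\|_2 .
$$

Hölder's inequality and the Sobolev inequality $\|w_k\|_{n/(n-1)}\le\|\nabla w_k\|_1$ now give, for $s>0$,

$$
s\,m(k+s)\le\|w_k\|_1\le m(k)^{1/n}\|\nabla w_k\|_1\le m(k)^{1/n+1/2}\|\nabla w_k\|_2\le D\,m(k)^{1+\varepsilon}.
$$

Thus $m(k)\le t$, with $t>0$, implies $m(k+2Dt^\varepsilon)\le t/2$. Iterating from $k=0$ and $t=|\Omega|$ yields

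$$
\|w\|_\infty\le 2D|\Omega|^\varepsilon/(1-2^{-\varepsilon}).
$$

This bound does not depend on $B$. □

The next lemma says that a function with a small residual is uniformly close to a solution. Since only states near $\bar y$ matter, we truncate the equation first.

**Lemma 3.3.** *For each $R>0$ there are $\nu>0$ and a map $E:H_0^1(\Omega)\times\mathcal U\to H^{-1}(\Omega)$ with the following properties.*

1. *If $|y|\le R$ and $|\nabla y|\le R$, then $E(y,u)=-\nabla\cdot a(\nabla y)-f(y,u)$.*
2. *For each $u\in\mathcal U$, the equation $E(y,u)=0$ has a unique solution $y_u$. These solutions form a bounded subset of $C^{1,\beta}(\bar\Omega)$ for some $\beta\in(0,1)$.*
3. *For all $y\in C^1(\bar\Omega)\cap C_0(\Omega)$ and $u\in\mathcal U$, we have $E(y,u)\in X$ and*

$$
\|y-y_u\|_\infty\le N_\nu(E(y,u)). \tag{3.4}
$$

*Proof.* Take a smooth nondecreasing function $\theta$ equal to $0$ on $(-\infty,R]$ and to $1$ on $[R+1,\infty)$. Set

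$$
\tilde a(x,\zeta)=[1-\theta(|\zeta|-1)]\,a(x,\zeta)+\Lambda_1\theta(|\zeta|)\zeta,
$$

$$
\tilde f(x,y,u)=f(x,\max\{-R,\min\{y,R\}\},u).
$$

The first term of $\tilde a$ equals $a$ for $|\zeta|\le R+1$ and vanishes for $|\zeta|\ge R+2$, so its Jacobian is bounded. The Jacobian of the second term is bounded and positive semidefinite, and equals $\Lambda_1I$ for $|\zeta|\ge R+1$. By (2.2) and (2.3), $\tilde a$ therefore satisfies (2.4) once $\Lambda_1$ is large enough. The function $\tilde f$ is bounded by $M_R$, and is nonincreasing and $M_R$-Lipschitz in $y$.

Define $E(y,u)=-\nabla\cdot\tilde a(\nabla y)-\tilde f(y,u)$. Property 1 is clear. For $y_1,y_2\in H_0^1(\Omega)$ we have

$$
E(y_1,u)-E(y_2,u)=B(y_1-y_2),\qquad B\in\mathcal B_\nu, \tag{3.5}
$$

where

$$
b=\int_0^1\tilde a_\zeta\big(\cdot,\nabla y_2+t\nabla(y_1-y_2)\big)\,dt,\qquad b_0=-\frac{\tilde f(y_1,u)-\tilde f(y_2,u)}{y_1-y_2},
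$$

with $b_0=0$ where $y_1=y_2$. Since $|b|\le L$ and $0\le b_0\le M_R$, the map $E(\cdot,u)$ is Lipschitz and strongly monotone. Hence $y_u$ exists and is unique.

For $y$ as in property 3, both $\tilde a(\nabla y)$ and $\tilde f(y,u)$ are bounded, so $E(y,u)\in X$. Then (3.5), with $y_1=y$ and $y_2=y_u$, gives (3.4).

Finally, $E(0,u)$ is bounded in $W^{-1,p}(\Omega)$ uniformly in $u$. So (3.4) with $y=0$ and Lemma 3.2 bound $\|y_u\|_\infty$ uniformly. Also $|\nabla\cdot\tilde a(\nabla y_u)|\le M_R$, and Proposition 2.1 completes the proof of property 2. □

**Lemma 3.4.** *Let $y\in C(\bar\Omega)$ and $v_0,\dots,v_k\in\mathcal U$, and let $t_0,\dots,t_k\ge0$ have sum $1$. There are controls $u^m$ such that, for every $p$,*

$$
f(y,u^m)\to\sum_it_if(y,v_i)\quad\text{in }W^{-1,p}(\Omega),\qquad J(y,u^m)\to\sum_it_iJ(y,v_i).
$$

*Proof.* Divide $[0,1)$ into intervals $I_i$ of lengths $t_i$. Let $S_i^m$ be the set of $x\in\mathbb R^n$ for which the fractional part of $mx_1$ lies in $I_i$, and put $u^m=v_i$ on $\Omega\cap S_i^m$. Then

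$$
\int_{S_i^m}\varphi\,dx\to t_i\int_{\mathbb R^n}\varphi\,dx\qquad\text{for all }\varphi\in L^1(\mathbb R^n).
$$

Indeed, this is evident for indicator functions of boxes, and these span a dense subspace.

The convergence of $J(y,u^m)$ follows, and so does the weak convergence of $f(y,u^m)$ in $L^p(\Omega)$. The embedding $L^p(\Omega)\subset W^{-1,p}(\Omega)$ is compact, being the adjoint of Rellich's embedding. Hence the convergence in $W^{-1,p}(\Omega)$ is strong. □

*Proof of Theorem 3.1.* Apply Lemma 3.3 with some $R>\|\bar y\|_\infty+\|\nabla\bar y\|_\infty$. Put $N=KN_\nu$, where $K$ is the larger of $\|\varphi_R\|_1$ and the maximum of $|g_y|$ on $\bar\Omega\times[-R,R]$. Lemma 3.2 gives the required bounds on $N$.

Fix $p$ and a variation, with $(h,h^0)=\sum_{i=1}^k\tau_i(h_{v_i},h^0_{v_i})$. Let $\hat y_\rho=\bar y+\rho z$. For each small $\rho$, apply Lemma 3.4 to $\hat y_\rho$, with controls $\bar u,v_1,\dots,v_k$ and weights $1-\rho,\rho\tau_1,\dots,\rho\tau_k$. Choose a term $u_\rho$ of the resulting sequence for which both errors are at most $\rho^2$. Then, in $W^{-1,p}(\Omega)$,

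$$
\begin{aligned}
f(\hat y_\rho,u_\rho)&=f(\hat y_\rho,\bar u)+\rho\sum_i\tau_i\,[f(\hat y_\rho,v_i)-f(\hat y_\rho,\bar u)]+O(\rho^2)\\
&=f(\bar y,\bar u)+\rho(\bar f_yz+h)+o(\rho).
\end{aligned}
$$

The second equality follows from (A2) and dominated convergence in $L^p(\Omega)$. The same computation for $f^0$, using (A3) and dominated convergence in $L^1(\Omega)$, gives

$$
J(\hat y_\rho,u_\rho)=J(\bar y,\bar u)+\rho z^0+o(\rho). \tag{3.6}
$$

Since $g(\bar y)\le\delta$, we also have, uniformly on $\bar\Omega$,

$$
g(\hat y_\rho)-\delta=(1-\rho)(g(\bar y)-\delta)+\rho\eta_z+o(\rho)\le\rho\max_{\bar\Omega}\eta_z+o(\rho). \tag{3.7}
$$

Next, $a(\nabla\hat y_\rho)=a(\nabla\bar y)+\rho\,\bar a_\zeta\nabla z+o(\rho)$ uniformly. As $(\bar y,\bar u)$ solves (2.1), property 1 of Lemma 3.3 gives

$$
E(\hat y_\rho,u_\rho)=\rho(Az-h)+o(\rho)\quad\text{in }W^{-1,p}(\Omega).
$$

Let $y_\rho=y_{u_\rho}$. By (3.4) and Lemma 3.2,

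$$
\|y_\rho-\hat y_\rho\|_\infty\le\rho N_\nu(Az-h)+o(\rho). \tag{3.8}
$$

In particular, $y_\rho\to\bar y$ uniformly. The $y_\rho$ are bounded in $C^{1,\beta}(\bar\Omega)$, so the Arzelà–Ascoli theorem gives convergence in $C^1(\bar\Omega)$. For small $\rho$ we therefore have $|y_\rho|<R$ and $|\nabla y_\rho|<R$, and $(y_\rho,u_\rho)$ is feasible.

Replacing $\hat y_\rho$ by $y_\rho$ changes the left sides of (3.6) and (3.7) by at most $K\|y_\rho-\hat y_\rho\|_\infty$. Thus (3.8) yields (3.2) and (3.3). □

## §4. The Weak Maximum Principle.

Define the Hamiltonian by

$$
H(x,y,u,\psi^0,\psi)=\psi^0f^0(x,y,u)+\psi f(x,y,u).
$$

**Theorem 4.1.** *Assume (A1)–(A4), and let $(\bar y,\bar u)$ be an optimal pair of $(P_\delta)$. There exist a number $\psi^0\le0$, a nonpositive measure $\mu\in\mathcal M(\Omega)$, and a function $\psi$ belonging to $W_0^{1,q}(\Omega)$ for every $1\le q<n/(n-1)$, such that*

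$$
|\psi^0|+\|\mu\|_{\mathcal M(\Omega)}=1, \tag{4.1}
$$

$$
-\nabla\cdot(\bar a_\zeta^{\,T}\nabla\psi)=\bar f_y\psi+\psi^0\bar f^0_y+\bar g_y\mu\quad\text{in }\Omega, \tag{4.2}
$$

$$
\int_\Omega(\eta-g(\bar y))\,d\mu\ge0\qquad\text{for all }\eta\in C_0(\Omega)\text{ with }\eta\le\delta, \tag{4.3}
$$

$$
H(x,\bar y(x),\bar u(x),\psi^0,\psi(x))=\max_{v\in U}H(x,\bar y(x),v,\psi^0,\psi(x))\quad\text{a.e. in }\Omega. \tag{4.4}
$$

Equation (4.2) holds in the sense of distributions. By density, it may be tested with any element of $W_0^{1,p}(\Omega)$. In [3], the indices of $a_\zeta$ are printed in the opposite order in both the linearized and the adjoint operator. This makes no difference when $a_\zeta$ is symmetric, and in general (3.1) and (4.2) are the forms that correspond to (2.1).

We construct the multipliers in a lemma that will also serve in §5.

**Lemma 4.2.** *Assume (A1)–(A4), let $(\bar y,\bar u)$ be admissible, and let $N$ be as in Theorem 3.1. Let $\Phi$ be a real sublinear function on $\mathbb R\times C(\bar\Omega)$ with $\Phi(s,\eta)\le0$ whenever $s\le0$ and $\eta\le0$. Suppose that, for some $c\ge0$,*

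$$
\Phi(z^0,\eta_z)+cN(Az-h)\ge0\qquad\text{for every variation}. \tag{4.5}
$$

*Then there are $\psi^0,\mu,\psi$ with all the properties in Theorem 4.1 except possibly (4.1), and*

$$
-\psi^0s-\int_\Omega\eta\,d\mu\le\Phi(s,\eta)\qquad\text{for all }(s,\eta)\in\mathbb R\times C(\bar\Omega). \tag{4.6}
$$

*Proof.* On $\mathbb R\times C(\bar\Omega)\times X$, consider the sublinear function $P(s,\eta,T)=\Phi(s,\eta)+cN(T)$. The triples $(z^0,\eta_z,Az-h)$ depend affinely on the variation, so they form a convex set. Their nonnegative multiples form a convex cone $\mathcal C$, and $P\ge0$ on $\mathcal C$ by (4.5). The function

$$
P_1(\xi)=\inf_{\omega\in\mathcal C}P(\xi+\omega)
$$

is finite, because $P(\xi+\omega)\ge-P(-\xi)$. It is sublinear, $P_1\le P$, and $P_1(-\omega)\le0$ for $\omega\in\mathcal C$. The Hahn–Banach theorem gives a linear functional $\ell\le P_1$. Thus $\ell\le P$ everywhere, and $\ell\ge0$ on $\mathcal C$.

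We now identify $\ell$. By the sign condition on $\Phi$, the functional $\ell(\cdot,\cdot,0)$ is positive. Hence

$$
\ell(s,\eta,0)=-\psi^0s-\int_{\bar\Omega}\eta\,d\mu,
$$

with $\psi^0\le0$ and a finite measure $\mu\le0$ on $\bar\Omega$.

For each $p$, we have $|\ell(0,0,T)|\le cC_p\|T\|_{-1,p}$ on $X$. Extend this functional continuously to $W^{-1,p}(\Omega)$. By reflexivity, there is $\psi\in W_0^{1,p'}(\Omega)$ with

$$
\ell(0,0,T)=\langle T,\psi\rangle\qquad\text{for all }T\in X.
$$

Taking bounded functions for $T$ shows that $\psi$ does not depend on $p$.

The inequality $\ell\ge0$ on $\mathcal C$ now gives, for all $z\in C_c^\infty(\Omega)$ and $v\in\mathcal U$,

$$
\langle Az-h_v,\psi\rangle-\psi^0\int_\Omega(\bar f^0_yz+h_v^0)\,dx-\int_{\bar\Omega}\big(g(\bar y)-\delta+\bar g_yz\big)\,d\mu\ge0. \tag{4.7}
$$

The remaining conclusions come from three choices of $(z,v)$.

First take $z=0$ and $v=\bar u$. Since $g(\bar y)\le\delta$ and $\mu\le0$, we find that $\mu$ is concentrated on $\{g(\bar y)=\delta\}$. This set does not meet $\partial\Omega$, where $g(\bar y)=0<\delta$. So $\mu\in\mathcal M(\Omega)$, (4.3) holds, and (4.6) follows from $\ell\le P$. The term $g(\bar y)-\delta$ can now be dropped from (4.7).

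Next take $v=\bar u$ and use both $z$ and $-z$. We obtain

$$
\langle Az,\psi\rangle=\psi^0\int_\Omega\bar f^0_yz\,dx+\int_\Omega\bar g_yz\,d\mu,
$$

which is (4.2). For $n\ge2$, the exponent $p>n$ was arbitrary, so $\psi$ has the stated regularity. For $n=1$, equation (4.2) says that $(\bar a_\zeta\psi')'$ is a finite measure, so $\psi'$ is bounded.

Finally take $z=0$. Then

$$
\int_\Omega(\psi^0h_v^0+\psi h_v)\,dx\le0\qquad\text{for all }v\in\mathcal U. \tag{4.8}
$$

Given $w\in U$, viewed as a constant control, let $S_w=\{\psi^0h^0_w+\psi h_w>0\}$. Using in (4.8) the control equal to $w$ on $S_w$ and to $\bar u$ elsewhere, we get $|S_w|=0$. Letting $w$ run through a countable dense subset of $U$, and using the continuity of $H$ in the control, we obtain (4.4). □

*Proof of Theorem 4.1.* Take $\Phi(s,\eta)=\max\{s,\max_{\bar\Omega}\eta\}$ and $c=1$. If (4.5) failed for some variation, both brackets in (3.2) and (3.3) would be negative. For small $\rho$, the pair $(y_\rho,u_\rho)$ would then be admissible and would cost less than $(\bar y,\bar u)$, which is impossible. So Lemma 4.2 applies, and (4.6) with $(s,\eta)=\pm(1,1)$ gives (4.1). □

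**Remark 4.3.** The growth conditions in (A1) were not needed. The proof uses only that $a_\zeta$ is continuous and positive definite, and that $a$ is $\sigma$-Hölder in $x$, uniformly for bounded $\zeta$. The boundedness of $U$ was not used either. The condition $g(x,0)=0$ served only to ensure $g(x,0)<\delta$ on $\partial\Omega$.

## §5. The Strong Maximum Principle.

Under the stability condition of [1,3], the multiplier of the cost can be taken equal to $-1$.

**Definition 5.1.** Problem $(P_\delta)$ is *strongly stable on the right* if there are $\varepsilon,C>0$ such that

$$
\inf(P_\delta)-\inf(P_{\delta'})\le C(\delta'-\delta)\qquad\text{for all }\delta'\in[\delta,\delta+\varepsilon]. \tag{5.1}
$$

**Theorem 5.2.** *Assume (A1)–(A4) and (5.1), and let $(\bar y,\bar u)$ be an optimal pair of $(P_\delta)$. Then (4.2)–(4.4) hold with $\psi^0=-1$, a nonpositive $\mu\in\mathcal M(\Omega)$, and a function $\psi$ belonging to $W_0^{1,q}(\Omega)$ for every $1\le q<n/(n-1)$. Moreover, $\|\mu\|_{\mathcal M(\Omega)}\le C$, where $C$ is the constant in (5.1).*

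*Proof.* Fix a variation, and let $(y_\rho,u_\rho)$ be given by Theorem 3.1. Put $\delta_\rho=\max\{\delta,\max_{\bar\Omega}g(y_\rho)\}$. By (3.3),

$$
0\le\delta_\rho-\delta\le\rho\,[\max_{\bar\Omega}\eta_z^++N(Az-h)]+o(\rho).
$$

The pair $(y_\rho,u_\rho)$ is admissible for $(P_{\delta_\rho})$. For small $\rho$, (5.1) therefore gives

$$
J(y_\rho,u_\rho)-J(\bar y,\bar u)+C(\delta_\rho-\delta)\ge0 .
$$

Insert (3.2) and the preceding bound, divide by $\rho$, and let $\rho\to0$. The result is

$$
z^0+C\max_{\bar\Omega}\eta_z^++(1+C)\,N(Az-h)\ge0 .
$$

This is (4.5) with $\Phi(s,\eta)=s+C\max_{\bar\Omega}\eta^+$ and $c=1+C$, so Lemma 4.2 applies. In (4.6), the choices $(s,\eta)=(\pm1,0)$ give $\psi^0=-1$, and the choice $(0,1)$ gives $\|\mu\|_{\mathcal M(\Omega)}\le C$. □

## References

[1] J. F. Bonnans and E. Casas, *An extension of Pontryagin's principle for state-constrained optimal control of semilinear elliptic equations and variational inequalities*, SIAM J. Control Optim., 33 (1995), 274–298.

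[2] E. Casas, *Pontryagin's principle for state-constrained boundary control problems of semilinear parabolic equations*, SIAM J. Control Optim., 35 (1997), 1297–1327.

[3] E. Casas and J. Yong, *Maximum principle for state-constrained optimal control problems governed by quasilinear elliptic equations*, Differential Integral Equations, 8 (1995), 1–18.

[4] M. V. Dolgopolik and A. V. Fominyh, *Exact penalty functions for optimal control problems I: Main theorem and free-endpoint problems*, arXiv:1903.00236.

[5] R. V. Gamkrelidze, *Principles of Optimal Control Theory*, Plenum Press, New York, 1978.

[6] A. D. Ioffe, *Necessary and sufficient conditions for a local minimum. 1: A reduction theorem and first order conditions*, SIAM J. Control Optim., 17 (1979), 245–250.

[7] A. D. Ioffe, *An elementary proof of the Pontryagin maximum principle*, Vietnam J. Math., 48 (2020), 527–536.

[8] A. D. Ioffe and V. M. Tihomirov, *Theory of Extremal Problems*, North-Holland, Amsterdam, 1979.

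[9] R. J. Kipka and Yu. S. Ledyaev, *Pontryagin maximum principle for control systems on infinite dimensional manifolds*, arXiv:1405.3996.

[10] G. M. Lieberman, *Boundary regularity for solutions of degenerate elliptic equations*, Nonlinear Anal., 12 (1988), 1203–1219.

[11] J. L. Lions, *Control of Distributed Singular Systems*, Gauthier-Villars, Paris, 1985.

[12] S. Mazur and W. Orlicz, *Sur les espaces métriques linéaires II*, Studia Math., 13 (1953), 137–179.

[13] G. Stampacchia, *Le problème de Dirichlet pour les équations elliptiques du second ordre à coefficients discontinus*, Ann. Inst. Fourier (Grenoble), 15 (1965), 189–258.

[14] M. I. Sumin, *Optimal control of semilinear elliptic equation with state constraint: maximum principle for minimizing sequence, regularity, normality, sensitivity*, Control Cybernet., 29 (2000), no. 2.

[15] B. Vexler, *Optimal control of nonmonotone semilinear elliptic equations with possibly singular linearizations*, arXiv:2611.36641.

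[16] J. Yong, *Pontryagin maximum principle for semilinear second order elliptic partial differential equations and variational inequalities with state constraints*, Differential Integral Equations, 5 (1992), 1307–1334.

[17] E. Zeidler, *Nonlinear Functional Analysis and Its Applications II/B*, Springer-Verlag, New York, 1990.
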